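# Two Periods of Recall Suffice for Payoff-Based Learning of Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite game is played repeatedly by players who know only their own action sets and see only their own realized payoffs. Hart and Mas-Colell showed that such players can drive the empirical distribution of play to the set of correlated equilibria by keeping statistics of the whole past. We show that it is enough to remember one's last two actions and last payoff. Our procedure is deterministic, given the date and a private label. In every finite game the empirical distribution converges to a single exact correlated equilibrium, at a rate as close to $t^{-1/2}$ as desired. One period of recall is not enough, even for $2\times2$ games. With bounded recall, the exponent $1/2$ cannot be improved and the date cannot be ignored.

## 1 Introduction

Correlated equilibrium, due to Aumann [1974], is a property of the joint distribution of the players' actions. In a repeated game one may thus ask that it hold for the long-run frequencies of play, and inquire how little the players need in order to bring this about.

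Hart and Mas-Colell [2001], henceforth [HM], showed that they need to *observe* very little. Under "modified regret-matching" each player sees only his own payoffs, and yet the empirical distribution converges almost surely to the set of correlated equilibria. These players do, however, *remember* a great deal. For every pair of his actions, a player keeps a weighted average of payoffs that goes back to the first period. In the later procedures known to us that reach exact equilibria of all games, memory also grows without bound. This looks unavoidable, since an equilibrium depends on the payoffs to infinite precision.

We show that it can be avoided. In our procedure a player retains only his last two actions and one bit of his last payoff. As in the procedure of [HM, Theorem 2], he knows the date. He also has a fixed label, which he may draw at random before play begins. Neither the date nor the label says anything about the payoffs or the history. The conclusion is stronger than that of [HM]: the frequencies converge to one correlated equilibrium, with an explicit asymptotic rate. We also prove that the length of recall and the exponent of the rate are best possible, and that the date is needed.

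Section 2 describes the model and the three theorems. Section 3 comments on the assumptions and on earlier work. Section 4 is devoted to the proofs.

## 2 Model and results

A game $\Gamma$ consists of a finite set of players $N$ and, for each $i\in N$, an action set $S^i=\{0,\dots,m^i-1\}$ and a payoff function $u^i:S\to\mathbb R$, where $S:=\prod_iS^i$. Actions of $i$ are added modulo $m^i$. A distribution $\psi\in\Delta(S)$ is a *correlated $\varepsilon$-equilibrium* if

$$\sum_{s:\,s^i=a}\psi(s)\big(u^i(a',s^{-i})-u^i(s)\big)\le\varepsilon\qquad\text{for all }i\in N,\ a,a'\in S^i. \tag{1}$$

For $\varepsilon=0$ it is a *correlated equilibrium*; these form the set $CE(\Gamma)$.

In period $t=1,2,\dots$ the profile $s_t$ is played and player $i$ receives $U^i_t:=u^i(s_t)$. The empirical distribution is $z_t:=\frac1t\sum_{\tau\le t}\delta_{s_\tau}$, where $\delta_s$ is the point mass at $s$. Distances between distributions are in the $\ell_1$ norm.

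A payoff-based procedure has *$R$-recall* if

$$s^i_t=F^i_t\big(m^i,\ \xi,\ (s^i_\tau,U^i_\tau)_{\max\{1,t-R\}\le\tau<t}\big), \tag{2}$$

where the functions $F^i_t$ and the law of the random element $\xi$ do not depend on the game. This covers behavior strategies, mixed strategies, and even correlated randomization. The procedure is *stationary* if, given any labels drawn at the outset, the players randomize independently, with probabilities that for $t>R$ depend on their last $R$ actions and payoffs but not on $t$.

The positive result uses much less than (2) allows. Player $i$ has a *label* $\lambda^i\in[0,1)$, which the others need not know, and plays

$$s^i_t=F_t\big(\lambda^i,\ m^i,\ s^i_{t-2},\ s^i_{t-1},\ U^i_{t-1}\big), \tag{3}$$

starting with $s^i_1=s^i_2=0$.

For $j\ne i$, write $j\to i$ if $u^i$ differs at some two profiles that differ only in the action of $j$. The game is *connected* if a directed path leads from each player to each other player. Generic games in which everyone has at least two actions are connected.

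Our main result is:

**Theorem 1.** *Let $\omega(t)\to\infty$, however slowly. There is a procedure of the form (3) such that, for every finite game $\Gamma$ and all distinct labels, there is $\psi\in CE(\Gamma)$ with*

$$\|z_t-\psi\|\le\frac{\omega(t)}{\sqrt t}\qquad\text{for all large }t.$$

*The procedure can be chosen to have either one of the following further properties:*

*(a) $\psi$ is always the distribution of a Nash equilibrium;*

*(b) whenever $\Gamma$ is connected, $\psi$ maximizes the sum of the payoffs over $CE(\Gamma)$.*

Numbered players may take $\lambda^i=1/(i+1)$. Alternatively, each player draws his label uniformly and independently. Then everyone uses the same mixed rule, has no more information than in [HM], and the conclusion holds almost surely.

Compared with 1-recall, rule (3) uses just one more item, $s^i_{t-2}$. Without it even approximate equilibrium is out of reach.

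**Theorem 2.** *There are $\varepsilon>0$ and a finite family of $2\times2$ games such that, under any 1-recall procedure, in some game of the family $z_t$ fails with positive probability to converge to the set of correlated $\varepsilon$-equilibria.*

A longer recall gives no better exponent, and does not replace the date.

**Theorem 3.** *For every $R\ge1$ there is a finite family of two-person zero-sum games such that the following holds for any $R$-recall procedure.*

*(i) In some game $\Gamma$ of the family, with probability at least $1/2$,*

$$\limsup_{t\to\infty}\sqrt t\ \operatorname{dist}(z_t,CE(\Gamma))\ge\frac1{3(R+1)}.$$

*(ii) If the procedure is stationary, then in some game $\Gamma$ of the family $z_t$ fails with positive probability to converge to $CE(\Gamma)$.*

## 3 Discussion

**(a) Scope of the result**

Theorem 1 identifies the recall that is needed. Unlike the procedure of [HM], ours is no model of natural behavior: it follows an elaborate timetable, fixed in advance and common to all games. It relies on the standing assumptions of [HM] that payoffs are observed without noise and that everyone follows the procedure. The date from which the bound holds depends on the game and the labels, and may be enormous. Convergence concerns frequencies, not period-by-period behavior.

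A deterministic rule needs labels, since two identical players in a symmetric anti-coordination game would always choose the same action. We do not know whether behavior strategies without labels can succeed with bounded recall.

**(b) Related work**

The theorem of [HM] has been sharpened through swap-regret bounds for bandits. Blum and Mansour [2007] and Ito [2020] obtain average regret of order $t^{-1/2}$; Kontogiannis *et al.* [2026] give a recent account. These bounds are uniform over games with bounded payoffs and hold against arbitrary opponents, which ours do not. But the algorithms accumulate statistics of the entire history. The faster rates of Anagnostides *et al.* [2022], and the later ones reviewed by Pollatos and Marchesi [2026], also require observing the expected payoff of every action.

When the opponents' actions are observed, bounded memory yields approximate results, with a memory that grows as the error shrinks (Hart and Mas-Colell [2006], Lehrer and Solan [2009], Foster and Hart [2018]). Merely truncating the history in regret-matching can fail (Zapechelnyuk [2008], Saran and Serrano [2012]). Hart and Mas-Colell [2006] also found a gap between 1-recall and 2-recall, refined by Jaggard *et al.* [2014]. It concerns stationary play and pure Nash equilibria, for players who know their payoff functions and see all actions.

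The closest payoff-based results are those of Foster and Young [2006], Germano and Lugosi [2007] and Babichenko [2012] on Nash equilibria. There too, greater accuracy takes more memory. The rule of Young [2009] uses little memory but aims at pure equilibria. Payoff-based selection of efficient correlated or coarse correlated equilibria is studied by Borowski, Marden and Shamma [2015] and Marden [2017], in the sense of stochastic stability. We know of no earlier procedure with a fixed recall that reaches exact correlated equilibria of all games.

**(c) Origins of the method**

That a clock can make up for a finite memory was shown in hypothesis testing by Cover [1969]. Signalling through payoffs appears in Babichenko [2012]. Our alternating updates are those of a Feistel network (Feistel [1973]).

Forming conjunctions by commutators is the idea of Barrington [1989]; for solvable groups see Barrington, Straubing and Thérien [1990]. Computing in registers whose contents are unknown and must be restored goes back to Ben-Or and Cleve [1992], and underlies catalytic computation (Buhrman *et al.* [2014]). In our setting the registers belong to different players, may hold a single bit each, and can be read only through unknown payoff functions.

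Step 2 below prefers the most degenerate game that fits the data, in the spirit of Cover [1973].

## 4 Proofs

### 4.1 Proof of Theorem 1

We state ten steps, with the notation they require, then explain the plan, and then prove them.

Write $j\leadsto i$ if there is a directed path of positive length from $j$ to $i$. Call $i$ *cyclic* if $i\leadsto i$. Let $A(i):=\{i\}\cup\{j:j\leadsto i\}$, and let $K(i)$ be the strongly connected component of $i$. No outsider affects the payoffs of the members of $A(i)$, so they play a game among themselves.

Order the players by their labels. Treat the components in an order in which all arrows between components point forward. On reaching $K$, average its members' payoffs over the product of the distributions already chosen. This gives a game with action profiles $S^K:=\prod_{j\in K}S^j$. Let $\psi^K\in\Delta(S^K)$ be the lexicographically smallest element of the following nonempty compact set:

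- in case (a), the Nash equilibrium distributions of that game;
- in case (b), its correlated equilibria with maximal payoff sum.

Put $\psi:=\bigotimes_K\psi^K$.

- **Step 1:** *$\psi$ is a correlated equilibrium with property (a) or (b), respectively. The factor $\psi^{K(i)}$ depends only on the game among $A(i)$, and is a point mass if $i$ is not cyclic.*

A set or function is *definable* if it is described by a first-order formula, without parameters, in the ordered field of reals. By the Tarski–Seidenberg theorem, definable sets are finite Boolean combinations of sign conditions on integer polynomials.

The *format* of $K=K(i)$ is the list $(m^j)_{j\in A(i)}$, in the order of the labels, with the members of $K$ marked. Let $u\in\mathbb R^d$ be the vector of all payoffs in the game among $A(i)$.

- **Step 2:** *For each format there is a definable map $G:\mathbb R^d\times(0,\infty)\to\Delta(S^K)$ such that, in every game, $q_l:=G(8^{-l}\lfloor8^lu\rfloor,8^{-l})$ satisfies $\|q_l-\psi^K\|<4^{-l}$ for all large $l$.*

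Fix an integer $k\ge2$. The *name* of player $i$ is $\lfloor k\lambda^i\rfloor+1$. Let $\mathcal G_k$ be the class of labelled games in which:

- the names are distinct;
- $m^i\le k$ and $|u^i|<2^k$ for all $i$;
- any two unequal payoffs of a player differ by at least $2^{-k}$.

Every game with distinct labels lies in $\mathcal G_k$ for all large $k$. In $\mathcal G_k$ we identify players with their names, and give each unused name to a dummy with one action and payoff zero. Constants in $O(\cdot)$ depend only on $k$; those in $O_\nu(\cdot)$ depend also on $\nu$.

For $l\ge k$ put $M_l:=4^l-k$. Define an integer vector $n_l$ on $S^K$, with sum $M_l$, by taking the numbers $\lfloor M_lq_l(a)\rfloor$ and adding the shortfall to the first largest one. Put

$$d_k:=n_k,\qquad d_l:=n_l-4n_{l-1}\quad(l>k).$$

The coordinates of $d_l$ add up to $h_l$, where $h_k:=4^k-k$ and $h_l:=3k$ for $l>k$. Let $E:=\{(l,r):l\ge k,\ 1\le r\le h_l\}$. For $(l,r)\in E$, let $a^K(l,r)$ be the first $a\in S^K$, in lexicographic order, with $\sum_{a'\le a}d_l(a')\ge r$.

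A *task* is an element $e=((l_j,r_j))_{j=1}^k$ of $E^k$. Put $|e|:=\sum_jl_j$. The set of tasks does not depend on the game. Let $s(e)\in S$ be the profile that on each component $K$ equals $a^K(l_j,r_j)$, where $j$ is the smallest name in $K$.

- **Step 3:** *For every labelled game there is $k_0$ such that, for $k\ge k_0$, the game lies in $\mathcal G_k$ and*

$$\psi^K=\sum_{(l,r)\in E}4^{-l}\delta_{a^K(l,r)}\ \text{ for all }K,\qquad \psi=\sum_e4^{-|e|}\delta_{s(e)}.$$

The *view* $V^i_b$ is a binary string of length $O(b)$, with one block of fixed length for each name $j$. If $j\notin A(i)$, the block consists of zeros. Otherwise it consists of a 1, the number $m^j$, and the integers $\lfloor2^b(u^j(s)+2^k)\rfloor$ for $s\in\{0,\dots,k-1\}^k$, each action being reduced modulo its owner's number of actions. Views with smaller $b$ are obtained by dropping digits. In $\mathcal G_k$, the view $V^i_k$ determines the arrows within $A(i)$, and hence $K(i)$ and its format.

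- **Step 4:** *For every name $i$, task $e$ and integer $c$, there is a Boolean circuit of fan-in two and depth $O(\log|e|)$ that maps $V^i_{3|e|}$ to $\mathbf 1[s^i(e)\ge c]$ in every game of $\mathcal G_k$.*

We turn to the play. A *move* consists of an odd period and the following even period. The *state* $(x,y)\in S\times S$ is the pair of profiles played in the latest move. Unless told otherwise, a player repeats his action of two periods ago, so the state persists. An *instruction* to the name $i$ takes one move and is of one of two kinds:

- (X) apply to $x^i$ a permutation determined by $m^i$, $y^i$ and whether $u^i(y)$ lies in a given Borel set;
- (Y) apply to $y^i$ a permutation determined by $m^i$ and $x^i$.

Both fit (3): (X) is carried out in the odd period, right after $y$ was played, and (Y) in the even period.

A *program* $P$ is a finite list of instructions, of length $|P|$. In every game of $\mathcal G_k$, an instruction leaves unchanged the data that determine its permutation. Hence the inverse instructions, in reverse order, form a program $P^{-1}$ that undoes $P$. Denote by $(x_P,y_P)$ the state to which $P$ leads from $(x,y)$.

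In the next three definitions, the stated effect must hold *in every game of $\mathcal G_k$ and from every state*. Only the net effect of the program matters.

- $P$ is *transparent to $i$* if it leaves $(x^i,y^i)$ unchanged and its effect on the other pairs does not depend on $(x^i,y^i)$.
- Let $\beta\in\{0,1\}$ depend on the game and on the pairs $(x^j,y^j)$, $j\ne i$. It is *readable by $i$ at cost $L$* if, for every $m\le k$ and every permutation $\pi$ of $\{0,\dots,m-1\}^2$, some program of length at most $L$ applies $\pi$ to $(x^i,y^i)$ when $m^i=m$ and $\beta=1$, and makes no other change.
- An integer-valued function $f$ of the game is *computed by $i$ at cost $L$* if some program of length at most $L$ adds $f$ to $x^i$ and makes no other change.

An *own bit* of $i$ is a function of the game of the form $\mathbf 1[m^i\in I]$ or $\mathbf 1[u^i(s)\in I]$, with $s\in\{0,\dots,k-1\}^k$ and $I$ a Borel set.

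- **Step 5:** *(i) If $P$ is transparent to $i$, then each bit $\mathbf 1[u^i(c,y_P^{-i})\in I]$ is readable by $i$ at cost $O(|P|+1)$.*

  *(ii) Let $\beta_1,\dots,\beta_\nu$ be readable by $i$ at cost $L$, and let $f$ be any integer-valued function. Then some program of length $O_\nu(L+1)$ adds $f(m^i,\beta_1,\dots,\beta_\nu)$ to $x^i$ and makes no other change.*

- **Step 6:** *Take $\nu$ bits, each either an own bit of $i$ or of the form $\mathbf 1[j\to i]\,g$, where $g$ is a bit computed by $j$ at cost $L$. Every integer-valued function of these bits is computed by $i$ at cost $O_\nu(L+1)$.*

- **Step 7:** *Step 6 remains true with $j\leadsto i$ in place of $j\to i$, the case $j=i$ included.*

- **Step 8:** *For each task $e$ there is a sequence of $L(e)\le|e|^{O(1)}$ moves, consistent with (3) and independent of the game, that leads from any state to $x=y=s(e)$ whenever $k\ge k_0$.*

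Call this sequence the *set-up* of $e$. There are $O(h^k)$ tasks with $|e|=h$, so

$$B_k:=\sum_e2^{-|e|}L(e)<\infty.$$

A *$(k,J)$-epoch* consists of rounds $\rho=1,\dots,2^J$. In round $\rho$ the players go, in a fixed order, through the tasks $e$ for which $2^{|e|}$ divides $\rho$. For each one they perform the set-up and then hold the state for $2^{J-|e|}$ moves.

- **Step 9:** *A $(k,J)$-epoch has at least $4^J-B_k2^J$ moves. If $k\ge k_0$, then every initial segment $T$ of its periods satisfies*

$$\Big\|\sum_{t\in T}(\delta_{s_t}-\psi)\Big\|\le12B_k2^J.$$

- **Step 10:** *For a suitable sequence $k(J)\to\infty$, playing the $(k(J),J)$-epochs for $J=1,2,\dots$ gives Theorem 1.*

Here is the plan. The players cannot store $\psi$, but they can store one profile by playing it. Steps 1–4 write $\psi$ as a mixture of profiles $s(e)$ whose weights are the same in all games. Steps 5–8 let the players find $s(e)$ from scratch each time it is needed. A player learns a neighbor's bit by comparing his own payoffs before and after the neighbor adds it to his action. The addition is then undone, so no intermediate result has to be kept. Steps 9–10 balance the time lost in set-ups against the error caused by holding one profile for long.

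• **Proof of Step 1.** Under $\psi$ the components are independent. So for $i\in K$ the left side of (1) equals the corresponding expression for $\psi^K$ in the averaged game, and is at most 0. In case (a), $\psi$ is moreover a product over players, hence a Nash equilibrium. In case (b), a connected game has a single component.

The choice of $\psi^{K(i)}$ involves only components inside $A(i)$. If $i$ is not cyclic, the averaged game has one player. In both cases we then take the lexicographic minimum of the face spanned by his best actions, which is a vertex. □

• **Proof of Step 2.** Fix the format. For any $u\in\mathbb R^d$, let $H(u)$ be the marginal on $S^K$ of the distribution selected for the game with payoffs $u$. The arrows are determined by finitely many equalities between payoffs, and given the arrows the selection is described by a first-order formula. So $H$ is definable. By Step 1, at the true payoffs $H(u)=\psi^K$.

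Put $X_0:=\mathbb R^d$. Let $X_{p+1}$ be the set of points of $X_p$ having no neighborhood on which $H|_{X_p}$ is Lipschitz. These sets are closed and definable.

We use two standard facts (van den Dries [1998, Chapters 7 and 4]). The domain of a semialgebraic map splits into finitely many $C^1$ cells on each of which the map is $C^1$. And $\dim(\overline Y\setminus Y)<\dim Y$ for every nonempty semialgebraic $Y$. Split a nonempty $X_p$ in this way. A point of a top-dimensional cell that is in the closure of no other cell is not in $X_{p+1}$. The remaining points form a set of smaller dimension. Thus the dimensions drop strictly, and $X_{d+1}=\emptyset$.

Given $(v,\eta)$, take the largest $p$ such that the box $v+[0,\eta]^d$ meets $X_p$. Let $u'$ be the lexicographically smallest point of the intersection, and put $G(v,\eta):=H(u')$. This map is definable.

Now fix $u$, and let $u\in X_p\setminus X_{p+1}$. A small enough box containing $u$ misses the closed set $X_{p+1}$, and lies in a neighborhood on which $H|_{X_p}$ is Lipschitz. Then $u'\in X_p$. Hence $\|q_l-H(u)\|\le C8^{-l}$ for large $l$, with $C$ depending on $u$. □

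• **Proof of Step 3.** Fix $K$ and let $\mu:=|S^K|$. The vectors $q_l$ do not depend on $k$. Take $k$ so large that the game is in $\mathcal G_k$, the bound of Step 2 holds for all $l\ge k$, $M_k\ge\mu$, and $3k\psi^K(a)\ge5(\mu+1)$ whenever $\psi^K(a)>0$.

We have $|M_lq_l(a)-M_l\psi^K(a)|<1$, and the shortfall is less than $\mu$. Therefore

$$|n_l(a)-M_l\psi^K(a)|\le\mu+1. \tag{4}$$

If $\psi^K(a)=0$, then $\lfloor M_lq_l(a)\rfloor=0$. The largest of the floors is positive, because $M_l\ge\mu$. So $a$ does not receive the shortfall, and $n_l(a)=0$ for all $l\ge k$. If $\psi^K(a)>0$ and $l>k$, then (4) gives $d_l(a)\ge3k\psi^K(a)-5(\mu+1)\ge0$.

Thus every $d_l$ is nonnegative, and $\sum_r\delta_{a^K(l,r)}=d_l$. By (4),

$$\sum_{l=k}^{l'}4^{-l}d_l=4^{-l'}n_{l'}\longrightarrow\psi^K\qquad(l'\to\infty).$$

This is the first formula. Different components use different coordinates of $e$, and the weights $4^{-l}$ sum to 1 over $E$. The second formula follows by taking products. □

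• **Proof of Step 4.** We use two facts about circuits of fan-in two. First, addition, multiplication and comparison of integers have depth logarithmic in the input length. Second, so does listing the integer parts of the real parts of the roots of a nonzero rational polynomial of bounded degree. The latter follows from Jeřábek [2012, Theorem 4.5], who obtains threshold circuits of constant depth and polynomial size.

Let $f$ be a fixed definable real function and $w$ a rational argument with $O(l)$ digits. We claim that $\lfloor f(w)\rfloor$ can be found in depth $O(\log l)$. Describe the graph of $f$ by sign conditions on finitely many integer polynomials $p(w,z)$. Then $f(w)$ is a root of some $p(w,\cdot)$ that is not identically zero. Otherwise all the signs would be constant for $z$ near $f(w)$, and the graph would contain a vertical interval. Root finding thus gives a bounded list of integers that includes $\lfloor f(w)\rfloor$. The condition $n\le f(w)<n+1$ is definable, so each candidate $n$ can be tested by evaluating a bounded number of fixed polynomials. This proves the claim.

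The $O(1)$ bits of $V^i_k$ fix $A(i)$, $K(i)$ and the format. We may therefore treat each possibility separately and choose among the results in constant depth. For each possibility the relevant coordinate $(l,r)$ of $e$ is fixed, and $l\le|e|$. Apply the claim to the coordinates of $(v,\eta,M)\mapsto M\,G(v,\eta)$, at level $l$ and, if $l>k$, at level $l-1$. The arguments can be read from the view. A further $O(1)$ additions and comparisons give $d_l$, $a^K(l,r)$ and the required bit. □

• **Proof of Step 5.** Fix $m$ with $2\le m\le k$; for $m=1$ there is nothing to do. Apart from those in $P$ and $P^{-1}$, the instructions below act only if $m^i=m$.

Instructions that ignore the payoff can transpose any two values of $(x^i,y^i)$ that share a coordinate. Such transpositions generate all permutations of $\{0,\dots,m-1\}^2$. So any permutation can be applied unconditionally at cost $O(1)$.

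(i) Consider the instruction "exchange the values 0 and 1 of $x^i$ if $y^i\equiv c\pmod m$ and the payoff is in $I$." It acts on $(x^i,y^i)$ as a fixed transposition if $u^i(c,y^{-i})\in I$, and as the identity otherwise. Precede it by $P$ and follow it by $P^{-1}$. By transparency the other pairs are restored, and the transposition is now controlled by the required bit. Conjugating by unconditional permutations yields every transposition. Every permutation is a product of fewer than $k^2$ transpositions.

(ii) If $\beta$ is readable, so is $1-\beta$: apply $\pi$ unconditionally, and $\pi^{-1}$ when $\beta=1$. Let $\gamma$ be a 3-cycle and $\sigma$ a transposition of two of its points, so that $\sigma\gamma\sigma=\gamma^{-1}$. For $\alpha,\beta\in\{0,1\}$,

$$\gamma^{-\alpha}\sigma^\beta\gamma^\alpha\sigma^\beta=\gamma^{\alpha\beta}.$$

The programs for the four factors restore the other players' pairs, so the bits keep their values from one factor to the next. By induction on $\nu$, any 3-cycle can be made conditional on $(\beta_1,\dots,\beta_\nu)$ taking a prescribed value, at cost $O_\nu(L+1)$. The same follows for every even permutation, since 3-cycles generate these.

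Adding a constant to $x^i$ is an even permutation of the pairs: adding 1 consists of $m$ cycles of length $m$, and has sign $(-1)^{m(m-1)}=1$. For each $m$ and each of the $2^\nu$ values of the bits, apply the corresponding conditional addition. Only the one that matches $m^i$ and the actual bits takes effect. □

• **Proof of Step 6.** By Step 5(ii), it suffices to recover the given bits from $m^i$ and $O_\nu(1)$ bits readable at cost $O(L+1)$. The recovery rule must be the same for all games and states.

For $P$ transparent to $i$, consider the table

$$T_P(c,a):=u^i(c,\ y_P^{-i}+a),\qquad 0\le c<k,\quad a\in\{-k,\dots,k\}^{k-1}.$$

Following $P$ by the shifts $a$ gives a transparent program. So each bit $\mathbf 1[T_P(c,a)\in I]$ is readable at cost $O(|P|+1)$. In $\mathcal G_k$, two payoffs of $i$ are equal exactly when they agree after rounding down to a multiple of $2^{-k}$. Hence $O(1)$ readable bits decide whether two tables are equal.

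For $j\ne i$ and $0\le b<k$, let $Q_{j,b}$ be the instruction "add 1 to $y^j$ if $x^j=b$," and let $PQ_{j,b}$ be $P$ followed by it. The arguments of $u^i$ in a table run over all of $S$. Shifting $j$'s action by 1 leaves $u^i$ unchanged everywhere exactly when $j\not\to i$. Therefore

$$T_{PQ_{j,b}}\ne T_P\quad\Longleftrightarrow\quad j\to i\ \text{ and }\ x^j_P=b. \tag{5}$$

So $O(1)$ readable bits determine which $j$ satisfy $j\to i$, and the value $x^j_P$ for each of them. We use this in two ways.

First, let $P$ compute $g$ at $j$. It is transparent to $i$. If $j\to i$, then $m^j\ge2$, so $g=1$ exactly when $x^j_P\ne x^j$. Applying (5) to $P$ and to the empty program recovers $\mathbf 1[j\to i]\,g$.

Second, let $P$ exchange $x^j$ and $y^j$, which costs $O(1)$. Then (5) gives $y^j$ whenever $j\to i$. Given $s$, put $a^j:=s^j-y^j$ if $j\to i$, and $a^j:=0$ otherwise. The entry $(s^i,a)$ in the table of the empty program equals $u^i(s)$. Including among our bits the membership in $I$ of every entry of that table, we recover $\mathbf 1[u^i(s)\in I]$. □

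• **Proof of Step 7.** Let the bit $g$ be computed by $j$ at cost $L$. Let $g_{h,p}$ equal $g$ if there is a directed walk of length $p$ from $j$ to $h$, and 0 otherwise. Each $g_{h,0}$ is computed by $h$ at cost $L$, and

$$g_{h,p+1}=\max_{h'\ne h}\mathbf 1[h'\to h]\,g_{h',p}.$$

By Step 6 and induction, $g_{h,p}$ is computed by $h$ at cost $O(L+1)$ for all $p<k$. A shortest walk of positive length from $j$ to $i$ has length at most $k$, so

$$\mathbf 1[j\leadsto i]\,g=\max_{p<k}\ \max_{h\ne i}\mathbf 1[h\to i]\,g_{h,p}.$$

Substitute this for each of the given bits, and apply Step 6 once more. □

• **Proof of Step 8.** Fix $i$ and let $\chi:=\mathbf 1[i\leadsto i]$. Each bit of a view of $i$ is an own bit of $i$, or has the form $\mathbf 1[j\leadsto i]\,g$ with $g$ an own bit of $j$. The latter form includes $\chi$. Own bits are computed by their owner at cost $O(1)$, by Step 6. So Step 7 applies to all these bits with $L=O(1)$.

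Let $f_0$ equal $a^{\{i\}}(k,1)$ if $\chi=0$, and 0 otherwise. It is a function of the $O(1)$ bits of $V^i_{3k}$, so $i$ computes it at cost $O(1)$. If $k\ge k_0$ and $\chi=0$, then $\psi^{\{i\}}$ is a point mass, so by Step 3 all the $a^{\{i\}}(l,r)$ coincide. In that case $f_0=s^i(e)$.

Next take a circuit from Step 4. For each gate with value $g$ we compute $\chi g$. At an input gate this costs $O(1)$. Suppose that $g=\phi(g_1,g_2)$ and that $i$ computes $\chi g_1$ and $\chi g_2$ at cost $L$. Since

$$\chi g=\chi\,\phi\big(\chi\cdot(\chi g_1),\ \chi\cdot(\chi g_2)\big),$$

Step 7 with $j=i$ computes $\chi g$ at cost $O(L+1)$. Each layer thus multiplies the cost by a constant. Hence $f_c:=\chi\,\mathbf 1[s^i(e)\ge c]$ is computed by $i$ at cost $|e|^{O(1)}$, for $1\le c<k$.

If $k\ge k_0$, then $f_0+\dots+f_{k-1}=s^i(e)$. The set-up begins with a move in which everyone plays 0 twice. It then runs the programs for $f_0,\dots,f_{k-1}$, for each name in turn. It ends with a move in which everyone copies $x^i$ into $y^i$. □

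• **Proof of Step 9.** In the first $\rho\le2^J$ rounds, the number of moves spent holding task $e$ is

$$\lfloor\rho2^{-|e|}\rfloor\,2^{J-|e|}=\rho\,2^J4^{-|e|}-\theta_e,\qquad0\le\theta_e<2^{J-|e|}.$$

This is valid also for $|e|>J$, when the number is 0. We have $\sum_e\theta_e\le B_k2^J$ and $\sum_e4^{-|e|}=1$. Taking $\rho=2^J$ gives the first assertion.

Each move contributes at most 4 to the norm. Split $T$ into three parts.

- The holding moves of the completed rounds contribute at most $4\sum_e\theta_e\le4B_k2^J$, because $\sum_e4^{-|e|}(\delta_{s(e)}-\psi)=0$ by Step 3.
- The unfinished round has at most $\sum_e2^{J-|e|}\le B_k2^J$ holding moves.
- The whole epoch has at most $\sum_e2^{J-|e|}L(e)=B_k2^J$ set-up moves.

The total is at most $12B_k2^J$. □

• **Proof of Step 10.** Replacing $\omega(t)$ by $\inf_{t'\ge t}\omega(t')$, we may assume that $\omega$ is nondecreasing. The numbers $B_k$ do not depend on the game. Let $k(J)\to\infty$ so slowly that, for all large $J$,

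$$B_{k(J)}\le\min\{2^{J-1},\ \omega(4^{J-1})/50\}. \tag{6}$$

The epochs define one timetable for all games. Each player obeys the instructions addressed to his current name, whether or not the game already lies in $\mathcal G_{k(J)}$. This is a procedure of the form (3).

Fix a labelled game. All but finitely many epochs satisfy (6) and $k(J)\ge k_0$. The others contribute at most a constant $C$ to $t\|z_t-\psi\|$. By Step 9 and (6), a late epoch $J$ lasts at least $4^J$ periods. So if $t$ lies in a late epoch $J$, then $t\ge4^{J-1}$. Summing Step 9 over the epochs up to $J$ gives

$$t\|z_t-\psi\|\le C+12\cdot\frac{\omega(t)}{50}\cdot2^{J+1}\le C+\frac{48}{50}\,\omega(t)\sqrt t.$$

For large $t$ this is at most $\omega(t)\sqrt t$. □

### 4.2 Proof of Theorem 2

Fix $M>3\cdot17^8$. For $h=0,1,2$ put

$$W^0_h:=\{4Mh\},\qquad W^1_h:=\{4Mh\pm1,\ 4Mh\pm M\},$$

and let $W^a:=\bigcup_hW^a_h$. The sets $W^0$ and $W^1$ are disjoint. The *cluster* $W^0_h\cup W^1_h$ lies entirely below cluster $h+1$. A payoff function $u^i$ is *regular* if $u^i(s)\in W^{s^i}$ for all $s$.

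The family consists of the $2\times2$ games with payoffs in $W^0\cup W^1\cup\{\pm M^3\}$ whose correlated equilibrium is unique and gives probability at least $1-2/M$ to one profile, the *target*. There are at most $17^8$ such games. By compactness, for some $\varepsilon>0$ all their correlated $\varepsilon$-equilibria give the target probability at least $1-3/M$.

Suppose that a 1-recall procedure succeeds almost surely in each of these games. Fix a value of $\xi$ for which it succeeds in all of them. Then $s_1$ is the same in all games, and $s^i_{\tau+1}=\phi^i_\tau(s^i_\tau,U^i_\tau)$ for fixed functions $\phi^i_\tau$. The periods in which some game is off target have upper density at most $3\cdot17^8/M<1$. So there is a period $t$ in which *every* game of the family is at its target.

Say that $i$ *merges* $(\alpha,\beta)\in W^0\times W^1$ *into $c$* at date $\tau$ if $\phi^i_\tau(0,\alpha)=\phi^i_\tau(1,\beta)=c$. If he merges no pair, then $\phi^i_\tau(0,\cdot)$ on $W^0$ and $\phi^i_\tau(1,\cdot)$ on $W^1$ are different constants. With any regular payoff function he then applies one fixed permutation to his action.

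Some merge occurs before $t$. Otherwise $s_t$ would be the same in all games with regular payoffs, including games with opposite dominant actions. Let $\tau<t$ be the last date of a merge. By symmetry, assume that player 1 merges a pair at $\tau$.

*At date $\tau$, no player merges a pair from one cluster and a pair from another cluster into the same action.* Suppose that $i$ merges $(\alpha,\beta)$ from a lower cluster and $(\alpha',\beta')$ from a higher one into $c$. Then he also merges $(\alpha,\beta')$ and $(\alpha',\beta)$ into $c$. Let his two actions pay $(\alpha,\beta')$ in one game and $(\alpha',\beta)$ in another, whatever the opponent does, and give the opponent a strictly dominant action. In both games $s^i_{\tau+1}=c$, and fixed permutations follow. So $s^i_t$ is the same in both. But $\alpha<\beta'$ and $\alpha'>\beta$, so the targets require different actions, a contradiction.

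This has two consequences.

1. For some $h$, player 2 merges no pair of $W^0_h\times W^1_h$ at $\tau$, as there are three clusters and two actions.
2. For some row $a$, the function $\phi^1_\tau(a,\cdot)$ is not constant on $W^a$. Otherwise player 1, who merges one pair, would merge all pairs into the same action.

We now build $u^1$. In column 0 place a pair that player 1 merges at $\tau$, and let $b$ be the worse row in that column. In column 1 let $u^1(1-a,1)=\pm M^3$, with the sign that makes $b$ the better row. Choose $u^1(a,1)\in W^a$ so that

$$\phi^1_\tau(a,u^1(a,1))=\phi^1_\tau(1-a,u^1(1-a,1)).$$

With these payoffs, $s^1_{\tau+1}$ is a function of $s^2_\tau$ alone.

Consider two games with this $u^1$. In both, column 0 pays player 2 the amount $4Mh$.

In $\Gamma$, column 1 pays him $4Mh-1$. Column 0 is then strictly dominant, and the target is $(1-b,0)$.

In $\Gamma'$, column 1 pays him $4Mh-1$ in row $b$ and $4Mh+M$ in row $1-b$. Strict best replies now cycle through the four profiles. The four inequalities (1) form a closed chain and must all be equalities, so the only correlated equilibrium is the mixed Nash equilibrium. In it, row $b$ has probability $M/(M+1)$. Player 1's payoff difference is at most $9M$ in column 0, and at least $M^3-9M\ge9M^2$ in column 1. So column 0 has probability at least $M/(M+1)$. Thus $\Gamma'$ is in the family, with target $(b,0)$.

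At the dates $\tau,\dots,t-1$ player 2 applies the same permutations in both games, and $s^2_t=0$ in both. Hence $s^2_\tau,\dots,s^2_t$ agree in the two games. Then $s^1_{\tau+1}$ agrees too. Since $u^1$ is the same, so do $s^1_{\tau+2},\dots,s^1_t$. But the two targets lie in different rows, a contradiction. □

### 4.3 Proof of Theorem 3

Let $n:=R+1$. Choose $m$ so large that

$$n!\,(mn)^R\le\tfrac14\,m(m-1)\cdots(m-R). \tag{7}$$

Player 1 has $m$ actions and player 2 has $n$. For each injection $\alpha:S^2\to S^1$, define a zero-sum game $\Gamma_\alpha$ by $u^1(\alpha(j'),j):=\mathbf 1[j'=j]$, and $u^1(a,j):=-1$ for $a$ outside the range of $\alpha$.

Let $\psi\in CE(\Gamma_\alpha)$ have marginals $\psi^1,\psi^2$ and give player 1 the payoff $v$. His incentive constraints imply $v\ge\max_j\psi^2(j)\ge1/n$. Those of player 2 imply $v\le\psi^1(\alpha(j))$ for all $j$. So $\psi^1$ is the uniform distribution $p_\alpha$ on the range of $\alpha$. Writing $z^1_t$ for the first marginal of $z_t$, we get

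$$D_t:=\|tz^1_t-tp_\alpha\|\le t\operatorname{dist}(z_t,CE(\Gamma_\alpha)).$$

Fix $\xi$ and an interval of at least $R$ periods. Call $\alpha$ *clean* on the interval if, in $\Gamma_\alpha$, the actions that player 1 uses there form exactly the range of $\alpha$.

*At most a quarter of the injections are clean.* Indeed, a clean $\alpha$ is determined by the first $R$ profiles of the interval, together with the order in which the indices $\alpha^{-1}(s^1_t)$ first appear in it. To see this, go through the interval period by period. Whenever player 1 uses a new action, the given order reveals its index. Both payoffs are thus known in every period reached, and after the first $R$ periods (2) determines the next profile. At the end all of $\alpha$ is known. The claim follows from (7).

(i) For $2^J\ge R$, split $(4^J,2\cdot4^J]$ into $2^J$ intervals of length $2^J$. Let $\mathcal E_J(\alpha)$ be the event that $\alpha$ is not clean on at least half of them. For every $\xi$, Markov's inequality shows that this holds for at least half of the injections. Hence some $\alpha$ has $\mathbf P[\mathcal E_J(\alpha)]\ge1/2$ for infinitely many $J$. With probability at least $1/2$, infinitely many of these events occur.

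Suppose that $\mathcal E_J(\alpha)$ occurs. If an action in the range of $\alpha$ is missing from one of the intervals, then $D_t\ge2^J/(2n)$ at one of its endpoints. Otherwise every interval that is not clean contains an action outside the range, and $D_t\ge2^J/2$ at $t=2\cdot4^J$. In either case some $t\in[4^J,2\cdot4^J]$ satisfies

$$\sqrt t\ \operatorname{dist}(z_t,CE(\Gamma_\alpha))\ge\frac1{2\sqrt2\,n}\ge\frac1{3n}.$$

(ii) Under a stationary procedure, given the labels, the last $R$ profiles form a finite homogeneous Markov chain. Almost surely, the actions used infinitely often are then exactly those with positive limiting frequency. Suppose that $z_t$ converged almost surely to $CE(\Gamma_\alpha)$ for every $\alpha$. For almost every $\xi$, all the injections would then be clean on one sufficiently late and long interval. This contradicts the claim above. □
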